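# The Rectangle Loop Algorithm Forgets Most of Its Initial Matrix in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for $m\times n$ binary matrices with fixed margins are often stopped when the perturbation score, the fraction of cells that differ from the initial matrix, levels off. In experiments this happens early, whereas the general theory gives no information before order $m^2n^2$ iterations. We prove that, for all margins and every initial matrix, $\mathrm{poly}(1/\varepsilon)\,mn$ iterations of the Rectangle Loop algorithm bring the relative entropy per cell below $\varepsilon$. For large matrices the output can then be coupled to an exactly uniform sample so that only a small fraction of the cells differ. For a typical initial matrix we determine the worst-case number of iterations: it is $\varepsilon^{-2}mn$, up to a constant for the perturbation score and up to powers of $\log(1/\varepsilon)$ for the entropy.

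## 1 Introduction

An ecological survey of $m$ species on $n$ islands produces a binary matrix. To decide whether the species interact, one compares it with uniformly random matrices having the same row and column sums. These are generated by importance sampling [CDHL05] or by Markov chains. The chains include the swap algorithm [BC89], Curveball [SNB+14], Wang's Rectangle Loop algorithm [Wan20] and the Snake algorithm [NWZ26].

Fu, Qin and Wang [FQW26] proved that the lazy swap chain has spectral gap at least $\binom m2^{-1}\binom n2^{-1}$ for all margins, which settled a conjecture of [KTV99]. Their bound is tight in the worst case and gives mixing time $O(m^3n^3)$. Much better bounds hold for sparse regular margins [TY23] and, for graphs, when the maximum degree is small [Rob26]. To our knowledge, no convergence guarantee for all margins was known on any time scale below $m^2n^2$.

In practice the chains are run for far fewer steps. In [SNB+14] and [Wan20], convergence is judged by the flattening of the perturbation score. For graphs, runs of linear length are supported by experiments [DFC21] and by a heuristic that treats each edge as a two-state Markov chain [RPS12].

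This suggests a question. *Does the perturbation score of the Rectangle Loop algorithm level off after $O(mn)$ iterations for all margins, and how random is the matrix at that moment?*

We show that it does level off, and that the matrix then has almost all of its entropy.

- From every initial matrix, the relative entropy per cell after $t$ iterations is $O((mn/t)^{1/17})$, with an absolute constant (Theorem 1).
- From a typical initial matrix, the exponent improves to $1/2$, up to logarithms and a finite-size term (Theorem 2).
- The perturbation score converges with exponent $1/2$ and no logarithms. If the column sums are comparable, the time scale does not depend on the density (Theorem 3). This last statement fails for the swap algorithm.
- The time scale $mn$ and the exponent $1/2$ are both optimal (Theorem 4).

Section 2 recalls the algorithms and the inequalities that we use. Section 3 defines our measures of convergence. Section 4 proves the upper bounds, and Section 5 gives the matching example and two applications.

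## 2 Existing Methods

### 2.1 Swap and Rectangle Loop Algorithms

Let $\Sigma\neq\emptyset$ be the set of binary matrices with row sums $0<r_i<n$ and column sums $0<c_j<m$, and let $\pi$ be uniform on $\Sigma$. For a binary matrix $M$ of any size, $\Sigma(M)$ denotes the set of binary matrices with the margins of $M$. Two matrices are *swappable* if they differ by flipping one $2\times2$ checkerboard. This relation makes $\Sigma(M)$ a connected graph [Rys57].

The swap algorithm tests a uniformly random $2\times 2$ submatrix and flips it if it is a checkerboard. The Rectangle Loop algorithm instead starts at a uniformly random cell and makes two moves. From a $1$ it moves to a random $0$ in the same row, and from a $0$ to a random $1$ in the same column. It then tests the rectangle spanned by the three cells.

Both kernels are symmetric. For a swap in rows $i,i'$ and columns $j,j'$, the formula of [Wan20] factors as

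$$
\mathbb P_r(A,B)=\frac1{mn}\Big(\frac1{n-r_i}+\frac1{n-r_{i'}}\Big)\Big(\frac1{c_j}+\frac1{c_{j'}}\Big)\ \ge\ \mathbb P_s(A,B)=\binom m2^{-1}\binom n2^{-1}. \tag{1}
$$

### 2.2 Known Inequalities

We write $H$ for entropy, $h$ for the binary entropy function and $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. For a measure $\mu$ on the vertices of a graph, define the sums over edges

$$
\mathcal E(\mu)=\sum_{\{x,y\}}\big(\sqrt{\mu(x)}-\sqrt{\mu(y)}\big)^2,\qquad
\mathcal I(\mu)=\sum_{\{x,y\}}\big(\mu(x)-\mu(y)\big)\log\frac{\mu(x)}{\mu(y)} .
$$

Both are homogeneous of degree one in $\mu$, and $4\mathcal E\le\mathcal I$.

**Swaps.** Let $M$ be any $a\times b$ binary matrix with $a,b\ge2$. The gap bound of [FQW26, Theorem 2.2] says that, under the uniform law on $\Sigma(M)$,

$$
\operatorname{Var}f\le\frac1{2|\Sigma(M)|}\sum_{\{A,B\}\text{ swappable}}(f(A)-f(B))^2 .
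$$

On any finite set $\Omega$, [DS96, Theorem A.1] gives $D(\mu\|\mathrm{Unif})\le(2+\log|\Omega|)\operatorname{Var}\sqrt{|\Omega|\mu}$. Hence every law $\mu$ on $\Sigma(M)$ satisfies

$$
D(\mu\|\mathrm{Unif})\le\tfrac12(2+ab\log2)\,\mathcal E(\mu)\le ab\,\mathcal I(\mu). \tag{2}
$$

**Slices.** Consider the vectors in $\{0,1\}^N$, $N\ge 2$, with a given sum. Two of them are adjacent if they differ by exchanging a $0$ and a $1$. The logarithmic Sobolev inequality for this graph [LY98] and its modified version [GQ03] give, for every law $\mu$,

$$
D(\mu\|\mathrm{Unif})\le\frac{C\log N}{N}\,\mathcal E(\mu),\qquad D(\mu\|\mathrm{Unif})\le\frac CN\,\mathcal I(\mu). \tag{3}
$$

**Shearer's inequality.** Let $Y$ be a random matrix, and let $V$ be an independent random set of cells that contains each cell with probability $q$. Then (see [MT10])

$$
\mathbb E_V H(Y_V\mid Y_{V^c})\le qH(Y)\le\mathbb E_VH(Y_V). \tag{4}
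$$

## 3 Perturbation Score and Residual Entropy

To avoid periodicity, we run the Rectangle Loop algorithm for a Poisson number of iterations with mean $t$. Let $A_t$ be the output and $\nu_t^A$ its law when $A_0=A$. We study three quantities:

$$
d_A(t)=\frac{D(\nu_t^A\|\pi)}{mn}=\frac{\log|\Sigma|-H(\nu_t^A)}{mn},\qquad \bar d(t)=\mathbb E_{A\sim\pi}\,d_A(t),
$$

$$
s(t)=\frac1{mn}\sum_{i,j}\Pr_{A_0\sim\pi}\big[A_t(i,j)\ne A_0(i,j)\big].
$$

The first is the entropy per cell that the output still lacks. The other two concern a uniform initial matrix, which is what the data are under the null hypothesis. In that setting $\bar d(t)$ is the mutual information per cell between input and output, and $s(t)$ is the expected perturbation score.

For a law $\nu$ on $\Sigma$, put $\mathcal J(\nu)=\binom m2^{-1}\binom n2^{-1}\mathcal I(\nu)$. For a set $V$ of cells or of rows, $\mathcal I_V(\nu)$ denotes the part of $\mathcal I(\nu)$ that comes from swaps inside $V$.

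**Lemma 1.** *Let $(d(t),J(t))$ be either the pair $(d_A(t),\mathcal J(\nu_t^A))$ or its average over $A\sim\pi$. If $d(t)\le\delta+LJ(t)$ for all $t>0$, where $\delta,L>0$, then $d(t)\le\delta+e^{-t/(Lmn)}$.*

*Proof.* For $t>0$ the law $\nu_t^A$ has full support. Differentiation shows that $-\frac{d}{dt}D(\nu^A_t\|\pi)$ is the sum defining $\mathcal I(\nu_t^A)$ with each edge weighted by $\mathbb P_r$. By (1) it is at least $\mathcal J(\nu_t^A)$. Thus $d'\le-(d-\delta)/(Lmn)$, while $d(0)\le\log2$. ∎

We verify the hypothesis of Lemma 1 by looking at random submatrices. Their size depends on the accuracy $\delta$, and this will make $L$ independent of $m$ and $n$.

## 4 Theoretical Results

### 4.1 An Arbitrary Initial Matrix

A random submatrix of an atypical $A$ has slightly different margins from the same submatrix of a uniform sample. The next lemma shows that this costs little entropy, even when the margins are barely feasible. Its counting step is a bipartite version of a known bound on the size of acyclic flows (see [KL98]).

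For two $a\times b$ matrices $Z$ and $M$, let $\Delta(Z,M)$ be the total absolute difference between their $a+b$ row and column sums. Put $\varphi(x)=h(\min\{\sqrt{2x},1/2\})$, which is concave and nondecreasing.

**Lemma 2.** *If $M$ is a fixed and $Z$ a random $a\times b$ binary matrix, then*

$$
H(Z)\le\log|\Sigma(M)|+ab\,\varphi\Big(\frac{\mathbb E\,\Delta(Z,M)}{ab}\Big).
$$

*Proof.* Draw an arc from row $i$ to column $j$ if $Z_{ij}>M_{ij}$, and from column $j$ to row $i$ if $Z_{ij}<M_{ij}$. Then $\sum_v|\mathrm{in}(v)-\mathrm{out}(v)|=\Delta$, where $\Delta=\Delta(Z,M)$.

Delete directed cycles, by a fixed rule, until an acyclic set $E$ of arcs remains. This does not change $\mathrm{in}(v)-\mathrm{out}(v)$. Flipping the cells of $E$ in $Z$ gives a matrix that differs from $M$ only along the deleted cycles, and so belongs to $\Sigma(M)$. That matrix and $E$ determine $Z$. Hence $H(Z)\le\log|\Sigma(M)|+H(E)$.

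To bound $|E|$, order the vertices so that all arcs of $E$ point forward. Place the columns at positions $1,\dots,b$ in this order, and place a row preceded by $k$ columns at $k+\frac12$. All positions are within $b/2$ of $(b+1)/2$, and the imbalances sum to zero. So the total length of the arcs is

$$
\sum_v\mathrm{pos}(v)\,\big(\mathrm{in}(v)-\mathrm{out}(v)\big)\le \frac{b\Delta}2 .
$$

A row meets at most two arcs of each length $\frac12,\frac32,\dots$. If it meets $e_i$ arcs, they therefore have total length at least $e_i^2/4$. By Cauchy–Schwarz, $|E|^2/(4a)\le b\Delta/2$, that is, $|E|\le\sqrt{2ab\Delta}$.

Subadditivity and concavity give $H(E)\le ab\,h(\mathbb E|E|/ab)$, and Jensen's inequality finishes the proof. ∎

**Theorem 1.** *For all $m,n$, all margins, every $A\in\Sigma$ and every integer $k\ge256$,*

$$
d_A(t)\le h(2k^{-1/4})+\exp\Big(-\frac{t}{k^4mn}\Big).
$$

*Consequently $d_A(t)\le C\,(mn/t)^{1/17}$ for all $t>0$.*

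*Proof.* Let $a=\min\{k,m\}$ and $b=\min\{k,n\}$. Let $V$ be the set of cells lying in $a$ uniformly chosen rows and $b$ uniformly chosen columns. It contains each cell with probability $q=ab/(mn)$.

*An upper bound on $\log|\Sigma|$.* Fix any $B\in\Sigma$, and let $X\sim\pi$ be independent of $V$. Every row of $X-B$ has entries in $[-1,1]$ and sum zero. Its sum over the chosen columns is zero if $b=n$. Otherwise it is the sum of a sample of size $b=k$ drawn without replacement, and has second moment at most $k$. In both cases its mean absolute value is at most $b/\sqrt k$.

The same argument applies to the columns, so $\mathbb E\,\Delta(X_V,B_V)\le2ab/\sqrt k$. By (4), Lemma 2 and the concavity of $\varphi$,

$$
q\log|\Sigma|\le\mathbb E_VH(X_V)\le\mathbb E_V\log|\Sigma(B_V)|+ab\,h(2k^{-1/4})\qquad\text{for every }B\in\Sigma. \tag{5}
$$

*A lower bound on the entropy.* Let $Y$ have a law $\nu$ with full support on $\Sigma$. Given $Y_{V^c}$, the submatrix $Y_V$ ranges over $\Sigma(Y_V)$, a set that is determined by $Y_{V^c}$. Apply (2) to each conditional law. By the homogeneity of $\mathcal I$,

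$$
H(Y_V\mid Y_{V^c})\ge\mathbb E_Y\log|\Sigma(Y_V)|-ab\,\mathcal I_V(\nu).
$$

Moreover $\mathbb E_V\mathcal I_V(\nu)=\binom a2\binom b2\mathcal J(\nu)\le k^4\mathcal J(\nu)$. So (4) gives

$$
qH(\nu)\ge\mathbb E_Y\mathbb E_V\log|\Sigma(Y_V)|-ab\,k^4\mathcal J(\nu). \tag{6}
$$

*Conclusion.* Average (5) over $B\sim\nu$, subtract (6) and divide by $ab$. The unknown counts cancel, leaving

$$
\frac{D(\nu\|\pi)}{mn}\le h(2k^{-1/4})+k^4\mathcal J(\nu).
$$

Lemma 1 gives the first claim. For the second, let $T=t/(mn)$. If $T$ is large, the choice $k=\lfloor T^{0.24}\rfloor$ gives $d_A(t)\le CT^{-0.06}\log T+\exp(-T^{0.04})\le CT^{-1/17}$. For bounded $T$, use $d_A(t)\le\log 2$. ∎

To pass from entropy to individual cells, we compare both laws with a product measure, in the spirit of [Bar10].

**Corollary 1.** *Let $\ell=\min\{m,n\}\ge256$. For every initial matrix $A$, the output $A_t$ can be coupled with $X\sim\pi$ so that the expected fraction of cells in which they differ is at most*

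$$
w_A(t)=\big(d_A(t)+2h(2\ell^{-1/4})\big)^{1/2}.
$$

*In particular, the expected perturbation score from $A$ is within $w_A(t)$ of its limit.*

*Proof.* Write $\nu=\nu_t^A$. Let $\rho$ be the product measure whose cell means are those of $(\nu+\pi)/2$. Since $\log\rho$ is an affine function of the entries on the support of $\rho$,

$$
D(\nu\|\rho)+D(\pi\|\rho)=2H(\rho)-H(\nu)-H(\pi)=D(\nu\|\pi)+2\big(H(\rho)-\log|\Sigma|\big).
$$

The expected margins of $Z\sim\rho$ are those of $A$, so $\mathbb E\Delta(Z,A)\le(m\sqrt n+n\sqrt m)/2\le mn/\sqrt\ell$. By Lemma 2, the displayed quantity is at most $mn\,w_A(t)^2$.

Marton's inequality [Mar86] couples any law $\mu$ with the product measure $\rho$ at expected Hamming distance at most $\sqrt{mn\,D(\mu\|\rho)/2}$. Apply it to $\nu$ and to $\pi$, compose the two couplings, and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. ∎

### 4.2 A Typical Initial Matrix

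For a typical start, a different argument gives the optimal exponent without using [FQW26]. It shows that rows with nearly equal sums soon look as if their entries had been shuffled within each column.

For a set $S$ of $g$ rows, put $\Lambda_S(A)=\sum_j\log\binom{g}{\sum_{i\in S}A_{ij}}$. The tensorization step in the next proof is of the kind used for block factorization of entropy in [CP21].

**Lemma 3.** *Let $Y$ have a law $\nu$ with full support on $\Sigma$, and let $|S|=g\ge2$. Then*

$$
\mathbb E\Lambda_S(Y)-H(Y_S\mid Y_{S^c})\le\frac{C\log g}{g}\sum_{e=\{i,i'\}\subseteq S}\Big(|r_i-r_{i'}|+\log(n+1)+\sqrt{\mathcal I_e(\nu)}\Big).
$$

*Proof.* Let $T_S^j$ be the kernel on $\{0,1\}^{m\times n}$ that permutes uniformly the entries of column $j$ in the rows $S$. Let $T_S^{<j}$ be the product of these kernels over the columns before $j$, and $T_S$ the product over all columns. Each such kernel $T$ averages over a group, so $D(\rho\|\rho T)=H(\rho T)-H(\rho)$ for every law $\rho$. The left side of the lemma therefore equals $D(\nu\|\nu T_S)$.

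*Reduction to pairs.* The orbits of $T_S^j$ are slices of $\{0,1\}^g$. On each orbit apply the first inequality of (3), and then the two-point inequality

$$
(\sqrt\alpha-\sqrt\beta)^2\le2\Big(\alpha\log\frac{2\alpha}{\alpha+\beta}+\beta\log\frac{2\beta}{\alpha+\beta}\Big).
$$

For every law $\rho$ this gives $D(\rho\|\rho T_S^j)\le\frac{C\log g}g\sum_{e}D(\rho\|\rho T_e^j)$, where $e$ runs over the pairs in $S$.

Take $\rho=\nu T_S^{<j}$. Kernels acting on different columns commute, and $T_e^{<j}T_S^{<j}=T_S^{<j}$. Hence the data processing inequality gives

$$
D\big(\nu T_S^{<j}\,\big\|\,\nu T_S^{<j}T_e^j\big)\le D\big(\nu T_e^{<j}\,\big\|\,\nu T_e^{<j}T_e^j\big).
$$

Summing over $j$, the entropy differences telescope, and we obtain

$$
D(\nu\|\nu T_S)\le\frac{C\log g}g\sum_eD(\nu\|\nu T_e).
$$

*One pair.* Condition on the rows outside $e=\{i,i'\}$. This fixes the set of $N$ columns in which the two rows differ. It also fixes the numbers $u$ and $v$ of columns of type $(1,0)$ and $(0,1)$, where $u+v=N$ and $u-v=r_i-r_{i'}$. The conditional law $\mu$ lives on a slice of $\{0,1\}^N$, whose edges are the swaps inside $e$. Thus

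$$
D(\nu\|\nu T_e)=\mathbb E\Big[N\log2-\log\binom Nu+D(\mu\|\mathrm{Unif})\Big].
$$

Since $\binom Nu\ge4^{\min\{u,v\}}/(N+1)$, the first two terms contribute at most $|r_i-r_{i'}|+\log(n+1)$.

The last term vanishes if $N\le1$. Otherwise it is at most $N$, and at most $C\mathcal I(\mu)/N$ by (3). It is therefore at most $\sqrt{C\mathcal I(\mu)}$. Finally $\mathbb E\sqrt{\mathcal I(\mu)}\le\sqrt{\mathcal I_e(\nu)}$ by Jensen's inequality and homogeneity. ∎

**Theorem 2.** *For all margins, if $\min\{m,n\}^{-1/2}\le\varepsilon\le\frac12$ and $t\ge\varepsilon^{-2}mn$, then*

$$
\bar d(t)\le C\varepsilon\log^2(1/\varepsilon).
$$

*Proof.* Let $\varepsilon\le\eta\le\frac12$, $g=\lceil1/\eta\rceil$ and $k=\lceil\eta m\rceil$. Then $2\le g\le k\le2\eta m\le m$. Sort the rows by their sums and regard the indices as cyclic. Choose a uniformly random window of $k$ consecutive rows, a uniform $g$-subset $S$ of the window, and a uniform pair $e=\{i,i'\}$ in $S$.

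Each row belongs to $S$ with probability $g/m$. A given pair equals $e$ with probability at most $\frac km\binom k2^{-1}\le4/(\eta m^2)$. The row sums have total variation at most $2n$ around the cycle. Therefore

$$
\mathbb E|r_i-r_{i'}|\le\frac{2nk}m\le4\eta n,\qquad\mathbb E_e\,\mathcal I_e(\nu)\le\frac{4\,\mathcal I(\nu)}{\eta m^2}\le\frac{n^2}\eta\mathcal J(\nu). \tag{7}
$$

Let $X\sim\pi$ and $Y\sim\nu_t^A$. The column sums of $X_S$ take at most $(g+1)^n$ values, so (4) gives

$$
\frac gm\log|\Sigma|\le n\log(g+1)+\mathbb E_S\mathbb E\Lambda_S(X),\qquad
\frac gmH(\nu_t^A)\ge\mathbb E_SH(Y_S\mid Y_{S^c}).
$$

Subtract the second inequality from the first, apply Lemma 3, and average over $A\sim\pi$. The laws $\nu_t^A$ average to $\pi$, so the two terms containing $\Lambda_S$ cancel. Write $\bar J(t)=\mathbb E_A\mathcal J(\nu_t^A)$. Dividing by $gn$ and using (7) and Jensen's inequality, we get

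$$
\bar d(t)\le\frac{\log(g+1)}g+C\log g\,\Big(\eta+\frac{\log(n+1)}n+\sqrt{\bar J(t)/\eta}\Big).
$$

Now $\log(n+1)/n\le n^{-1/2}\le\eta$ and $\sqrt{\bar J/\eta}\le\eta+\eta^{-2}\bar J$. Hence $\bar d\le C_1\log(1/\eta)\,(\eta+\eta^{-2}\bar J)$ for an absolute constant $C_1\ge1$. By Lemma 1,

$$
\bar d(t)\le C_1\eta\log(1/\eta)+\exp\Big(-\frac{\eta^2t}{C_1mn\log(1/\eta)}\Big).
$$

If $\varepsilon$ is below a suitable absolute constant, then $\eta=\sqrt{C_1}\,\varepsilon\log(1/\varepsilon)$ lies in $[\varepsilon,\frac12]$. It makes the exponential at most $\varepsilon$, which proves the claim. For larger $\varepsilon$, use $\bar d\le\log 2$. ∎

### 4.3 The Perturbation Score

So far we have used only $\mathbb P_r\ge\mathbb P_s$, so all the results above hold for the swap algorithm too. The next theorem uses the actual weights in (1). We first need a correlation inequality.

**Lemma 4.** *Under $\pi$, two distinct entries of the same row have nonpositive covariance.*

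*Proof.* A real polynomial is *stable* if it does not vanish when all variables lie in the open upper half-plane. We use the following facts from [BBL09]. Elementary symmetric polynomials $e_r$ are stable. A derivative of a stable polynomial is stable or zero. A random set with a stable generating polynomial has pairwise nonpositively correlated indicators.

Let $P=\sum_{k=0}^dP_kz^k$ be stable, where the $P_k$ are polynomials in the other variables, possibly zero, and $1\le c\le d$. Differentiate $c-1$ times in $z$ to obtain $R(z)$. Pass to $z^{d-c+1}R(-1/z)$, and differentiate $d-c$ more times. After a positive rescaling of $z$, the result is a positive multiple of $zP_{c-1}-P_c$. This polynomial is therefore stable or zero.

Apply this operation in each variable $z_j$, with $c=c_j$, to $P=\prod_{i'\ne i}e_{r_{i'}}(z_1,\dots,z_n)$. The coefficient of $z^{\mathbf c-\mathbf 1_U}$ in $P$ counts the matrices in $\Sigma$ whose $i$th row is $\mathbf 1_U$. It vanishes unless $|U|=r_i$. The outcome is thus $(-1)^{n-r_i}|\Sigma|$ times the generating polynomial of row $i$, which must be stable. ∎

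**Theorem 3.** *Let $p=\sum_jc_j/(mn)$ be the density of ones, let $\kappa=(c_{\max}-c_{\min})/(pm)$ be the relative spread of the column sums, and let $\theta=mn/t+1/n$. Then*

$$
0\le s(\infty)-s(t)\le6p\big(\theta+2\sqrt{\kappa\theta}\big).
$$

*In particular, $s(\infty)-s(t)\le18\sqrt\theta$ for all margins.*

*Proof.* We work in $L^2(\pi)$ and write $x_{ij}$ for the $(i,j)$ entry. Fix a column $j$ and put

$$
f_i=e^{-t(I-\mathbb P_r)}(x_{ij}-\mathbb Ex_{ij}),\qquad M_j=\sum_i\langle f_i,x_{ij}\rangle .
$$

Here $\langle f_i,x_{ij}\rangle$ is the covariance of $A_0(i,j)$ and $A_t(i,j)$, and it is nonnegative by the spectral theorem. Hence $s(\infty)-s(t)=\frac2{mn}\sum_jM_j\ge0$.

For $l\ne j$, let $L_lf(A)=\sum_B(f(A)-f(B))$, where $B$ runs over the matrices obtained from $A$ by a swap in columns $j,l$. By (1), each such swap has probability at least $1/(mn^2c_j)$. For $\lambda\ge0$ we have $e^{-2\lambda t}\le e^{-\lambda t}$ and $\lambda e^{-2\lambda t}\le e^{-\lambda t}/t$. The spectral theorem now gives

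$$
\sum_i\|f_i\|^2\le M_j,\qquad\sum_i\sum_{l\ne j}\langle f_i,L_lf_i\rangle\le\frac{mn^2c_j}{t}M_j. \tag{8}
$$

Let $u$ and $v$ count the rows of type $(1,0)$ and $(0,1)$ in columns $j,l$. Swaps in these columns preserve $u$ and $v$, and $u-v=c_j-c_l$. The function $L_lx_{ij}$ equals $v$ if row $i$ has type $(1,0)$, equals $-u$ if it has type $(0,1)$, and is zero otherwise. Consequently

$$
x_{ij}-x_{il}=L_l\psi_{il}+\xi_{il},\qquad\psi_{il}=\frac{2x_{ij}}{u+v},\qquad\xi_{il}=\frac{u-v}{u+v}\,|x_{ij}-x_{il}|,
$$

where both functions are set to zero when $u+v=0$. They satisfy

$$
\sum_i\langle\psi_{il},L_l\psi_{il}\rangle=\mathbb E\frac{4uv}{(u+v)^2}\le1,\qquad\sum_i\|\xi_{il}\|^2=\mathbb E\frac{(u-v)^2}{u+v}\le|c_j-c_l|. \tag{9}
$$

Let $G$ be a set of $g$ columns containing $j$, and put $\bar x_i=\frac1g\sum_{l\in G}x_{il}$. Then

$$
x_{ij}=\bar x_i+\frac1g\sum_{l\in G\setminus\{j\}}L_l\psi_{il}+\frac1g\sum_{l\in G\setminus\{j\}}\xi_{il}.
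$$

By Lemma 4, $\sum_i\operatorname{Var}\bar x_i\le g^{-2}\sum_{l\in G}c_l$. Take the inner product of the last display with the mean-zero function $f_i$ and sum over $i$. Apply Cauchy–Schwarz to each of the three terms, using the nonnegative forms $\langle\cdot,L_l\,\cdot\rangle$ for the second. With (8) and (9) this yields

$$
M_j\le\sqrt{M_j}\,\Bigg[\Big(\frac1{g^2}\sum_{l\in G}c_l\Big)^{1/2}+\Big(\frac{mn^2c_j}{gt}\Big)^{1/2}+\Big(\frac1g\sum_{l\in G}|c_j-c_l|\Big)^{1/2}\Bigg].
$$

So $M_j$ is at most three times the sum of the three quantities in parentheses.

Sort the columns by their sums, and take $G=\{j,\dots,j+g-1\}$ with cyclic indices. Since $\sum_j|c_j-c_{j+k}|\le2k(c_{\max}-c_{\min})$, summing over $j$ gives

$$
s(\infty)-s(t)\le6p\Big(\frac{n\theta}g+\frac{\kappa(g-1)}n\Big)\qquad(1\le g\le n).
$$

Take $g=n$ if $\kappa\le\theta$, and $g=\lceil n\sqrt{\theta/\kappa}\rceil$ otherwise. This proves the first bound. The second is trivial for $\theta>1$, and for $\theta\le1$ it follows from $p\le1$ and $p\kappa\le1$. ∎

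## 5 Examples and Applications

### 5.1 A Concrete Example

A staircase of half-filled blocks shows that the exponent $1/2$ cannot be improved.

**Theorem 4.** *Let $K\ge1$, and let $m$ and $n$ be multiples of $2K$. There are margins such that, for every $A\in\Sigma$ and all $t\le K^2mn/256$,*

$$
d_A(t)\ge\frac1{25K},\qquad s(\infty)-s(t)\ge\frac1{5K}.
$$

*Proof.* Write $m=2Ka$ and $n=2Kb$. Let $\Sigma_0$ be the set of $2a\times2b$ binary matrices with row sums $b$ and column sums $a$. Take the margins of a $K\times K$ block matrix with ones above the diagonal, zeros below it, and members of $\Sigma_0$ on it.

For sets $I$ of rows and $J$ of columns, the number of zeros in $I\times J$ plus the number of ones in $I^c\times J^c$ is determined by the margins. Apply this with $I$ the first $k$ row blocks and $J$ the last $K-k$ column blocks, for each $k$. The count is zero, so all off-diagonal blocks are forced and $\Sigma\cong\Sigma_0^K$.

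By complementation, each cell of a diagonal block has mean $1/2$ under $\pi$. Also $|\Sigma_0|\ge2^{ab}$, because $\Sigma_0$ contains $\begin{pmatrix}M&\bar M\\ \bar M&M\end{pmatrix}$ for every $a\times b$ binary matrix $M$ with complement $\bar M$.

In the $k$th diagonal block we have $n-r_i=(2k-1)b$ and $c_j=(2k-1)a$, and each cell lies in at most $ab$ checkerboards. By (1), it flips at rate at most $4/((2k-1)^2mn)$. Call the cells of the diagonal blocks with $k>K/2$ *slow*. There are at least $mn/(2K)$ of them, and each has flipped by time $t$ with probability at most $1/64$.

Restricting both laws to the slow cells gives

$$
d_A(t)\ge\frac1{2K}\Big(\frac{\log2}4-h\big(\tfrac1{64}\big)\Big)\ge\frac1{25K}.
$$

Each slow cell contributes at least $(\frac12-\frac1{64})/(mn)$ to $s(\infty)-s(t)$. Every other cell contributes a nonnegative amount, as in the proof of Theorem 3. This gives the second bound. ∎

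The case $K=1$ shows that order $mn$ iterations are necessary. The case $K=\lceil16/\varepsilon\rceil$ matches Theorem 2 up to the factor $\log^2(1/\varepsilon)$, and matches Theorem 3 up to a constant when $n\ge\varepsilon^{-2}$.

For $m=n=2K$, a single slow cell keeps the total variation distance above $0.48$ until $t=n^4/1024$. So Theorem 1 has no analogue in total variation.

### 5.2 Sparse Matrices

In the experiments of [Wan20], the advantage of Rectangle Loop over the swap algorithm grows as the density $p$ falls. Theorem 3 explains this. Suppose that $\kappa=O(1)$, with arbitrary row sums, and that $n\ge\varepsilon^{-2}$. Then $O(\varepsilon^{-2}mn)$ iterations bring the expected score within $O(\varepsilon p)$ of its limit, however small $p$ is.

In contrast, a matrix has at most $\binom{pmn}2$ checkerboards, so an iteration of the swap algorithm succeeds with probability at most $8p^2$. Its expected score at time $t$ is thus at most $32p^2t/(mn)$. Whenever $s(\infty)$ is of order $p$, the swap algorithm needs order $mn/p$ iterations, which is slower by a factor of order $1/p$. For example, if the column sums are equal and every $r_i\le n/2$, then the cell means are $r_i/n$ and $s(\infty)\ge p$.

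### 5.3 Co-occurrence Statistics

The statistic of [RS90], used for the finch data in [Wan20], is $\bar S^2(A)=\frac1{m(m-1)}\sum_{i\ne i'}(AA^T)_{ii'}^2$. Changing one cell changes it by at most $4n/m$. Under the coupling of Corollary 1,

$$
\mathbb E\,\big|\bar S^2(A_t)-\bar S^2(X)\big|\le4n^2\,w_A(t).
$$

For large matrices, a single run of linear length therefore reproduces the null value of $\bar S^2/n^2$ to any fixed accuracy. This holds even if the observed matrix is far from typical, as it would be when the species interact strongly.

## 6 Discussion

The early flattening of the perturbation score occurs for all margins. After $O(mn)$ iterations, the Rectangle Loop algorithm has produced all but an arbitrarily small amount of the entropy per cell. Section 5.1 shows that the remainder can take order $m^2n^2$ iterations to produce. A linear run is thus adequate for statistics that are stable under changing a small fraction of the cells. Our results do not justify it for fine tail probabilities.

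One quantitative question remains open. For a typical start the exponent is $1/2$, but for the worst start we have shown only that it lies between $1/17$ and $1/2$. We expect $1/2$ there too. It would also be useful to remove the finite-size terms from Theorems 2 and 3, and to extend the density-free bound to every initial matrix.
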